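Claude

*Autonomous unpublished manuscript*

*Research article*

# Sharp limits of viscosity selection for minimum ℓ₁-norm solutions, and an iteration lower bound for the inertial viscosity extragradient method

**Abstract:** In a viscosity method, a contraction decides which solution of an equilibrium problem is computed. We determine how well this choice can imitate an $\ell_1$ penalty. In $\mathbb R^d$, $d\ge4$, the best contraction with constant $\kappa$ has a worst-case relative excess over the least $\ell_1$ norm between $\frac12(\sqrt d-\frac32)\eta$ and $\frac12\sqrt d\,\eta$, where $\eta=\sqrt{(1-\kappa)/(1+\kappa)}$. One explicit contraction achieves the upper bound on all closed convex solution sets. The lower bound holds for every solver of a certain linear system whose Euclidean Lipschitz constant is at most $(1-\kappa^2)^{-1/2}$. The same bounds hold for $\ell_\infty$, and we find the exact order for the other $\ell_p$ norms. We then study $n$ steps of the inertial viscosity extragradient method of Suantai et al., followed by a projection onto the solution set. For least squares with orthonormal rows, and parameters independent of the right-hand side, the best worst-case excess has order $\sqrt{d/n}$. The constant in this lower bound depends on the length of an initial phase of large viscosity weights.

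**Keywords:** equilibrium problems; viscosity method; extragradient algorithm; LASSO; Lipschitz stability; lower bounds

**Mathematics Subject Classification:** 65K15, 47H09, 41A65, 90C25

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $f$ be a bifunction that vanishes on the diagonal. The equilibrium problem asks for a point $u\in\mathcal K$ with

$$f(u,y)\ge0,\quad\forall y\in\mathcal K.\tag{1.1}$$

We write $S$ for its solution set.

Tran et al. [19] solved (1.1) by an extragradient method. Strongly convergent versions were given by Hieu [10], who added a Halpern step, and by Muangchoo [13], who used the viscosity step of Moudafi [12]. Shehu et al. [16] combined the Halpern step with inertia. Suantai et al. [17] then proposed

$$\begin{cases}w_i=\alpha_iV(x_i)+(1-\alpha_i)x_i+\theta_i(x_i-x_{i-1}),\\ y_i=\arg\min_{y\in\mathcal K}\{\lambda_if(w_i,y)+\frac12\|y-w_i\|^2\},\\ z_i=\arg\min_{y\in\mathcal K}\{\lambda_if(y_i,y)+\frac12\|y-w_i\|^2\},\\ x_{i+1}=(1-\tau)w_i+\tau z_i,\end{cases}\tag{1.2}$$

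where $V$ is a contraction, $\alpha_i\to0$, $\tau\in(0,\frac12]$, and $\theta_i$ is nondecreasing with $0\le\theta_i\le\theta<\frac13$. Their Theorem 3.8 identifies the limit as the unique point $u=u_V(S)$ such that

$$u=P_SV(u).\tag{1.3}$$

The application in [17] is posed as the LASSO problem [18]

$$\min_{x\in\mathbb R^d}\ \|Ax-b\|^2+\rho\|x\|_1.\tag{1.4}$$

However, the bifunction used there is

$$f(x,y)=\langle A^T(Ax-b),y-x\rangle,\tag{1.5}$$

which does not contain the penalty, and no constraint set is specified. With $\mathcal K=\mathbb R^d$, any preference for a small $\ell_1$ norm must come from $V$. The map chosen in [17] is $V(x)=0.9999x$, which selects the solution of least Euclidean norm. Since the theory allows every contraction, we ask how much a better one can achieve, and at what cost in iterations.

Recent studies of anchored extragradient methods [6, 7] concern strong convergence and the decay of residuals. The closest work that we know lies in approximation theory. Al'brecht [1] studied $(1+\varepsilon)$-best approximation from a finite-dimensional subspace. He found that the Lipschitz constant of a selection has order $\varepsilon^{-|1/p-1/2|}$ in $L^p$, $1<p<\infty$, and order $1/\varepsilon$ in $L^1$ and $C$. These powers of $\varepsilon$ reappear below, and we do not claim them as new. In [1], stability is measured in the norm being minimized, and the constants depend on the dimension of the subspace. Related stability results appear in [3] for approximate minimizers, in [8] for nonlinear approximation and compressed sensing, and in [11] for graph algorithms.

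In this paper, stability is measured in the Euclidean norm, in which $V$ is a contraction. We prove three results.

1. For $p\in\{1,\infty\}$, we find the optimal trade-off between $\ell_p$ accuracy and stability, with a constant that is sharp as $d\to\infty$, uniformly in the contraction constant. One contraction, independent of the data, attains it (Theorems 3.2 and 3.4).
2. For the remaining $p$, we find the joint dependence on the dimension and the contraction constant, up to factors depending only on $p$ (Theorem 3.6).
3. Under Condition 3.7 below, with $i_0$ fixed, (1.2) needs order $d/\varepsilon^2$ iterations in the worst case to reach a small relative $\ell_1$ excess $\varepsilon$. This remains true if $V$ is designed for the matrix and changed at every step, and the order is attained (Theorem 3.9).

Our contraction smooths a squared norm and adds a quadratic, a device familiar from Nesterov [15] and Goebel [9]. The point here is that, with the right parameter, no equally stable method improves on its leading constant.

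## 2. Preliminaries

The symbol $\|\cdot\|$ always denotes the Hilbert norm. A *$\kappa$-contraction* is a map with Lipschitz constant at most $\kappa\in[0,1)$. Throughout, $\kappa$, $\eta\in(0,1]$ and $L\ge1$ are linked by

$$\eta=\sqrt{\frac{1-\kappa}{1+\kappa}}=\frac1{L+\sqrt{L^2-1}},\qquad L=\frac1{\sqrt{1-\kappa^2}}=\frac{1+\eta^2}{2\eta}.\tag{2.1}$$

For a nonempty closed convex set $S$, equation (1.3) is equivalent to

$$u\in S,\qquad\langle u-V(u),y-u\rangle\ge0,\quad\forall y\in S.\tag{2.2}$$

Let $A\neq0$ be a matrix with $d$ columns. A *solver* for $A$ is a map $u:\operatorname{range}A\to\mathbb R^d$ with $Au(b)=b$. It is *$L$-stable* if

$$\|u(b)-u(b')\|\le L\|A^\dagger(b-b')\|,\quad\forall b,b'\in\operatorname{range}A.$$

The norm on the right is the distance between the two solution sets. It equals $\|b-b'\|$ when $A$ has orthonormal rows. The *excess* of $u$ is

$$\operatorname{exc}_p(u)=\sup_{b\ne0}\frac{\|u(b)\|_p}{\min\{\|x\|_p:Ax=b\}}-1.$$

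We compare the two quantities

$$\mathfrak s_p(d,\kappa)=\sup_A\ \inf_{u\ L\text{-stable}}\operatorname{exc}_p(u),\qquad \mathfrak v_p(d,\kappa)=\inf_V\ \sup_S\ \frac{\|u_V(S)\|_p}{\min_{x\in S}\|x\|_p}-1.$$

Here $V$ ranges over the $\kappa$-contractions of $\mathbb R^d$, and $S$ over the nonempty closed convex sets that do not contain $0$. In $\mathfrak s_p$, an arbitrary stable method is chosen after the matrix is known. In $\mathfrak v_p$, one contraction must serve all problems.

We use the following known facts.

**Lemma 2.1.** [4] Let $N$ be an equivalent norm on $\mathcal H$, with dual norm $N_*$. For $\mu>0$, put
$$J_\mu u=\arg\min_x\{\tfrac\mu2N(x)^2+\tfrac12\|x-u\|^2\}.$$
Then $2J_\mu-I$ is nonexpansive and positively homogeneous. If $x=J_\mu u$ and $\xi=u-x$, then $\xi\in\mu\,\partial(\frac12N^2)(x)$, that is,
$$N_*(\xi)=\mu N(x),\qquad\langle\xi,x\rangle=\mu N(x)^2.$$

**Lemma 2.2.** [4, 14] Let $\varphi$ be $a$-strongly convex with an $a'$-Lipschitz gradient. Then $I-\frac2{a+a'}\nabla\varphi$ has Lipschitz constant at most $\frac{a'-a}{a'+a}$. The conjugate $\varphi^*$ is $\frac1{a'}$-strongly convex with a $\frac1a$-Lipschitz gradient.

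**Lemma 2.3.** [5] Let $\Psi=\psi_1+\psi_2$ on $\mathbb R^d$, where both terms are finite and convex and $\nabla\psi_1$ is $1$-Lipschitz. Let $\hat w$ minimize $\Psi$. If $w_{i+1}=\operatorname{prox}_{\psi_2}(w_i-\nabla\psi_1(w_i))$, then
$$\Psi(w_n)-\Psi(\hat w)\le\frac{\|w_1-\hat w\|^2}{2(n-1)},\quad n\ge2.$$

## 3. Main results

We first show that every viscosity limit is a stable solver.

**Lemma 3.1.** If $V$ is a $\kappa$-contraction, then $b\mapsto u_V(\{x:Ax=b\})$ is an $L$-stable solver for $A$. Hence $\mathfrak s_p(d,\kappa)\le\mathfrak v_p(d,\kappa)$.

*Proof.* Equation (1.3) reads $u=A^\dagger b+P_{\ker A}V(u)$, and the two terms lie in orthogonal subspaces. For two right-hand sides, this gives
$$\|u-u'\|^2\le\|A^\dagger(b-b')\|^2+\kappa^2\|u-u'\|^2.$$
Now use (2.1). $\square$

The upper bound holds for every equivalent norm, in any dimension.

**Theorem 3.2.** Let $N$ be a norm on $\mathcal H$ with $\|x\|\le N(x)\le R\|x\|$ for all $x$. Put

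$$V=\kappa\,(2J_\mu-I),\qquad\mu=\eta/R.\tag{3.1}$$

Then $V$ is a $\kappa$-contraction, and every nonempty closed convex set $S$ satisfies

$$N(u_V(S))\le\Big(1+\frac{R\eta}2\Big)\inf_{y\in S}N(y).$$

*Proof.* By Lemma 2.1, $V$ is a $\kappa$-contraction with $V(0)=0$. Let $u=u_V(S)$, $x=J_\mu u$ and $\xi=u-x$. Then $V(u)=\kappa(x-\xi)$, so
$$u-V(u)=(1+\kappa)a,\qquad a:=\xi+\eta^2x.$$
Put $t=\sqrt\mu\,N(x)$, $r=\|\xi\|$, $s=\eta\|x\|$ and $c=\sqrt{R\eta}$. Lemma 2.1 gives $\langle\xi,x\rangle=t^2$ and $N_*(\xi)=\sqrt\mu\,t$. Therefore

$$\langle a,u\rangle=(1+\eta^2)t^2+r^2+s^2\ge t^2+r^2+s^2.\tag{3.2}$$

Since $N\le R\|\cdot\|$ and $N_*\le\|\cdot\|$, we also have
$$N(u)\le N(x)+Rr=\frac{t+cr}{\sqrt\mu},\qquad N_*(a)\le N_*(\xi)+\eta s=\sqrt\mu\,(t+cs).$$
The arithmetic–geometric mean and Cauchy–Schwarz inequalities now give

$$N(u)N_*(a)\le\Big(t+\frac c2r+\frac c2s\Big)^2\le\Big(1+\frac{c^2}2\Big)(t^2+r^2+s^2).\tag{3.3}$$

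For $y\in S$, (2.2) gives $\langle a,u\rangle\le\langle a,y\rangle\le N_*(a)N(y)$. If $a\ne0$, combine this with (3.2) and (3.3), and divide by $N_*(a)$. If $a=0$, then $u$ is the fixed point of $V$, so $u=0$. $\square$

Our lower bounds use the vertices of a regular simplex as test solutions. We tilt the kernel of $A$ so that a stable solver must pull the vertices at least halfway towards each other. This forces a displacement in a second, orthogonal subspace.

**Lemma 3.3.** Let $k\ge2$, and let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto $Y=\{y:\sum_jy_j=0\}$. Let $U,W$ be $d\times k$ matrices with
$$U^TU=W^TW=\Pi,\qquad U^TW=0.$$
Let $A$ have orthonormal rows and kernel $(U-\eta W)Y$, and let $u$ be an $L$-stable solver for $A$. Given $\bar x\in\mathbb R^d$ and $c>0$, put $x^j=\bar x+cUe_j$. Then there are an index $j$ and a vector $y\in Y$ such that

$$u(Ax^j)=x^j-Uy+\eta Wy,\qquad y_j\ge\frac c2\Big(1-\frac1k\Big).\tag{3.4}$$

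*Proof.* For each $j$, write $u(Ax^j)=x^j-(U-\eta W)y^j$ with $y^j\in Y$. Fix $i\ne j$, and put $e=e_i-e_j$ and $y=y^i-y^j$. The projection of $cUe$ onto $\ker A$ is $c(U-\eta W)e/(1+\eta^2)$. Hence
$$\|A(x^i-x^j)\|^2=\frac{\eta^2}{1+\eta^2}\,c^2\|e\|^2.$$
By stability and (2.1),
$$\|ce-y\|^2+\eta^2\|y\|^2\le\frac{1+\eta^2}4\,c^2\|e\|^2.$$
Let $s=\langle y,e\rangle/(c\|e\|^2)$. Keeping only the components along $e$, we obtain
$$(1-s)^2+\eta^2s^2\le\frac{1+\eta^2}4.$$
Equality holds at $s=\frac12$. Since $\eta\le1$, the left side is strictly decreasing on $(-\infty,\frac12]$. Thus $s\ge\frac12$, which means
$$\langle y^i-y^j,e_i-e_j\rangle\ge c.$$
Sum over all ordered pairs $i\neq j$. The coordinates of each $y^j$ add up to zero, so
$$2k\sum_j\langle y^j,e_j\rangle\ge ck(k-1).$$
One of the $k$ terms therefore satisfies (3.4). $\square$

We can now prove that Theorem 3.2 is asymptotically optimal among all stable solvers.

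**Theorem 3.4.** Let $p\in\{1,\infty\}$, $d\ge4$ and $\kappa\in[0,1)$. Then

$$\frac{\sqrt d-\frac32}2\,\eta\ \le\ \mathfrak s_p(d,\kappa)\ \le\ \mathfrak v_p(d,\kappa)\ \le\ \frac{\sqrt d}2\,\eta.\tag{3.5}$$

More precisely, there is a matrix $A$ with orthonormal rows, depending only on $p,d,\kappa$, with the following property. For every $L$-stable solver $u$, some $x^*$ with $\|x^*\|_p=1$ and $Ax^*\ne0$ satisfies
$$\|u(Ax^*)\|_p\ge1+\tfrac12(\sqrt d-\tfrac32)\eta.$$

*Proof.* The last inequality in (3.5) is Theorem 3.2 with $R=\sqrt d$, applied to $N=\|\cdot\|_1$ or $N=\sqrt d\,\|\cdot\|_\infty$. The middle one is Lemma 3.1. It remains to construct $A$.

Let $k\ge2$ be the power of two with $\sqrt d/2<k\le\sqrt d$, and let $m=\lfloor(d-k)/(k-1)\rfloor\ge1$. Take the Sylvester–Hadamard matrix of order $k$, delete its column of ones, and repeat each remaining column $m$ times. The resulting rows $r_1,\dots,r_k$ have entries $\pm1$ and Gram matrix $mk\Pi$. Pad them with zeros so that they lie in $\mathbb R^{d-k}$.

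Define linear maps from $\mathbb R^k$ to $\mathbb R^k\times\mathbb R^{d-k}$ by
$$U_1y=(\Pi y,0),\qquad U_2y=\Big(0,\frac1{\sqrt{mk}}\sum_iy_ir_i\Big).$$
In either order, they satisfy the hypotheses of Lemma 3.3. Every vector in their ranges has a first block with sum zero.

Put $\Lambda=(1-\frac1k)\sqrt{mk}$. We have $m(k-1)\ge d-2k+2$ and $2k+d/k\le3\sqrt d$. Hence

$$\Lambda^2\ge\Big(1-\frac1k\Big)(d-2k+2)\ge d-3\sqrt d+3>\Big(\sqrt d-\frac32\Big)^2.\tag{3.6}$$

**Case 1.** Let $p=1$. Apply Lemma 3.3 with $U=U_1$, $W=U_2$, $c=1$ and $\bar x=(\frac1k\mathbf 1,0)$. Then $x^j=(e_j,0)$, and (3.4) gives
$$u(Ax^j)=\Big(e_j-y,\ \frac\eta{\sqrt{mk}}\sum_iy_ir_i\Big).$$
Pairing this vector with $(\mathbf 1,r_j)$, whose $\ell_\infty$ norm is $1$, we obtain
$$\|u(Ax^j)\|_1\ge1+\eta\sqrt{mk}\,y_j\ge1+\tfrac12\eta\Lambda.$$

**Case 2.** Let $p=\infty$. Apply Lemma 3.3 with $U=U_2$, $W=U_1$, $c=\sqrt{mk}$ and $\bar x=(\mathbf 1,0)$. Then $x^j=(\mathbf 1,r_j)$. The $j$th coordinate of $u(Ax^j)$ equals
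$$1+\eta y_j\ge1+\tfrac12\eta\Lambda.$$

In both cases $\|x^j\|_p=1$. Also $Ax^j\ne0$, because the first block of $x^j$ has nonzero sum. The result follows from (3.6). $\square$

**Remark 3.5.** (i) By (3.5), a guarantee of excess at most $\varepsilon$ forces $1-\kappa\le8\varepsilon^2/(\sqrt d-\frac32)^2$, even when $V$ may depend on $A$.

(ii) For $N=\|\cdot\|_1$, the point $J_\mu u$ is obtained by soft thresholding $u$ at the level $t\ge0$ that solves $t=\mu\sum_j(|u_j|-t)_+$. Thus (3.1) can be evaluated with one sort.

(iii) The bounds (3.5) also hold for the nuclear norm on $d\times d$ matrices, with the Frobenius norm as the Hilbert norm. Theorem 3.2 applies with $R=\sqrt d$, and Case 1 can be carried out on the diagonal matrices.

For $p=2$, the map $V=0$ gives zero excess. The next theorem covers the other exponents.

**Theorem 3.6.** Let $1<p<\infty$, $p\ne2$, $d\ge4$ and $\kappa\in[0,1)$. Put $\nu=|\frac1p-\frac12|$ and $z=d^\nu\eta$. There are constants $c_p,C_p>0$, depending only on $p$, such that

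$$c_p\min\{z,z^{1/\nu}\}\le\mathfrak s_p(d,\kappa)\le\mathfrak v_p(d,\kappa)\le C_p\min\{z,z^{1/\nu}\}.$$

*Proof.* All implied constants depend only on $p$.

**Lower bound.** Put
$$\bar x=(1,1,0,\dots,0),\qquad g=\frac{(1,-1,0,\dots,0)}{\sqrt2},\qquad h=\frac{(0,0,1,\dots,1)}{\sqrt{d-2}}.$$
Let $(v,v')=(g,h)$ if $p<2$, and $(v,v')=(h,g)$ if $p>2$. For $s>0$, apply Lemma 3.3 with
$$k=2,\qquad Uy=\frac{y_1-y_2}{\sqrt2}\,v,\qquad Wy=\frac{y_1-y_2}{\sqrt2}\,v',\qquad c=\sqrt2\,s.$$
For one choice of sign and some $t\ge s/2$, it gives
$$u(A(\bar x\pm sv))=\bar x\pm\big((s-t)v+\eta tv'\big).$$
The function $(a,a')\mapsto\|\bar x+av+a'v'\|_p$ is convex and even in each variable. It is therefore nondecreasing in $|a|$ and in $|a'|$, and

$$1+\operatorname{exc}_p(u)\ge\frac{\|\bar x+\frac12\eta sv'\|_p}{\|\bar x+sv\|_p},\quad\forall s>0.\tag{3.7}$$

We have $\|\bar x+sh\|_p^p=2+s^p(d-2)^{1-p/2}$. By the power mean inequality, $\|\bar x+sg\|_p^p$ is at most $2+s^2$ if $p<2$, and at least $2+s^2$ if $p>2$.

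Put $\zeta=(d-2)^\nu\eta\asymp z$. If $p>2$, replace $s$ by $(d-2)^\nu s$ in (3.7). We obtain
$$(1+\operatorname{exc}_p(u))^p\ge\begin{cases}\dfrac{2+(\zeta s/2)^p}{2+s^2},&p<2,\\[2mm] \dfrac{2+(\zeta s/2)^2}{2+s^p},&p>2.\end{cases}$$
Choose $s$ so that $(\zeta s/2)^p=2s^2$ in the first case, and $(\zeta s/2)^2=2s^p$ in the second. The right side becomes $1+B/(2+B)$ with $B\asymp\zeta^{1/\nu}$. Thus $\operatorname{exc}_p(u)\gtrsim\min\{1,\zeta^{1/\nu}\}$, which suffices for $\zeta\le12$.

For $\zeta>12$, take $s=1$ after the same rescaling. The numerator and denominator in (3.7) are then at least $\zeta/2$ and at most $3$ if $p<2$. They are at least $\zeta/(2\sqrt2)$ and at most $\sqrt3$ if $p>2$. Hence $\operatorname{exc}_p(u)\ge\zeta/6-1\ge\zeta/12$.

**Upper bound.** Theorem 3.2, with $R=d^\nu$, gives $\mathfrak v_p\le z/2$. We need only improve this for small $z$.

First let $p<2$, and take $\sigma>0$ with $d\sigma^p\le\frac14$. Define an even convex $C^2$ function $M$ by $M(0)=0$ and
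$$M'(t)=\begin{cases}p\,\sigma^{p-2}\,t\,\big(1+\frac{2-p}2(1-t^2/\sigma^2)\big),&|t|\le\sigma,\\ p\,t|t|^{p-2},&|t|>\sigma.\end{cases}$$
Then $|M(t)-|t|^p|\le2\sigma^p$. Each of $M''(t)$, $M'(t)/t$ and $M(t)/t^2$ is comparable to $\max\{|t|,\sigma\}^{p-2}$.

Let $N$ be the norm with unit ball $\{x:\sum_jM(x_j)\le1\}$, and let $\varphi=N^2/2$. If $N(x)=1$, then

$$\big|\|x\|_p^p-1\big|\le2d\sigma^p\le\tfrac12.\tag{3.8}$$

At such a point, implicit differentiation of $\sum_jM(x_j/N(x))=1$ gives
$$D^2\varphi(x)[y,y]=s^2+\frac{\sum_jM''(x_j)(y_j-sx_j)^2}{\sum_jM'(x_j)x_j},\qquad s=\frac{\sum_jM'(x_j)y_j}{\sum_jM'(x_j)x_j}.$$
Write $\|y\|_x^2=\sum_j\max\{|x_j|,\sigma\}^{p-2}y_j^2$. Then $\sum_jM'(x_j)x_j\asymp\|x\|_x^2\asymp1$, and $|s|\lesssim\|y\|_x$ by Cauchy–Schwarz. Consequently,
$$D^2\varphi(x)[y,y]\asymp s^2+\|y-sx\|_x^2\asymp\|y\|_x^2.$$

By (3.8), $|x_j|\le2$, so $\frac12\|y\|^2\le\|y\|_x^2\le\sigma^{p-2}\|y\|^2$. By homogeneity, $\varphi$ is $a$-strongly convex and has an $a_1\sigma^{p-2}$-Lipschitz gradient, where $a,a_1>0$ depend only on $p$.

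Choose $\sigma$ so that $a_1\sigma^{p-2}/a=\eta^{-2}$. Then $d\sigma^p\asymp z^{1/\nu}$, so this choice is permitted for small $z$. Lemma 2.2 gives a contraction $V$ with constant $(1-\eta^2)/(1+\eta^2)=\kappa$ such that $I-V$ is a positive multiple of $\nabla\varphi$. By (2.2), $u_V(S)$ minimizes $N$ on $S$. Thus (3.8) gives $\mathfrak v_p\lesssim z^{1/\nu}$.

For $p>2$, construct $N$ for the conjugate exponent, which has the same $\nu$, and use $\varphi^*=N_*^2/2$. By Lemma 2.2, the ratio of the smoothness and strong convexity constants is unchanged. By duality, $N_*$ is within a factor $1+O(z^{1/\nu})$ of $\|\cdot\|_p$. The same argument applies. $\square$

We turn from the limit to the iterates. Apply (1.2) to (1.5), with $\mathcal K=\mathbb R^d$ and a matrix $A$ with orthonormal rows. The step-size range of [17] is then contained in $(0,1)$. Solving the two subproblems gives

$$x_{i+1}=w_i-q_iA^T(Aw_i-b),\qquad q_i=\tau\lambda_i(1-\lambda_i)\in(0,\tfrac18].\tag{3.9}$$

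We run exactly $n$ steps, without a stopping test, and project onto the solution set. This defines the solver

$$u_n(b)=x_{n+1}-A^T(Ax_{n+1}-b).\tag{3.10}$$

**Condition 3.7.** An integer $i_0\ge0$ is fixed, $A$ has orthonormal rows, and:

(i) $\lambda_i\in(0,1)$, $\tau\in(0,\frac12]$, $\alpha_i\in(0,1]$ and $0\le\theta_i\le\theta_{i+1}\le\frac13$;

(ii) $\alpha_i+3\theta_{i+1}\le1$ for all $i>i_0$;

(iii) at step $i$, the map $V$ may be any nonexpansive map $V_i$;

(iv) the parameters, the maps $V_i$ and the points $x_0,x_1$ may depend on $A$ and $n$, but not on $b$.

Every fixed pair of sequences $\alpha_i,\theta_i$ admitted in [17] satisfies (ii) for some $i_0$.

The next proof applies the inertial energy of Alvarez and Attouch [2], also used in [17], to the difference of two runs.

**Lemma 3.8.** Under Condition 3.7, $u_n$ is $L$-stable with $L^2=1+\frac3{28}(n+4^{i_0})$.

*Proof.* Consider runs with right-hand sides $b\ne b'$. Let $\delta_i$, $\omega_i$ and $v_i$ be the differences of their values of $x_i$, $w_i$ and $V_i(x_i)$, each divided by $\|b-b'\|$. Put
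$$P=A^TA,\qquad \Delta=\frac{A^T(b-b')}{\|b-b'\|},\qquad D_i=\delta_i-\delta_{i-1},\qquad g_i=\delta_i-v_i,\qquad a_i=\|\delta_i\|^2.$$
Then $\|\Delta\|=1$, $\delta_0=\delta_1=0$ and $\omega_i=\delta_i+\theta_iD_i-\alpha_ig_i$.

By (3.9), $\delta_{i+1}-\omega_i=\frac{q_i}{1-q_i}(\Delta-P\delta_{i+1})$. Since $\langle y,\Delta-y\rangle\le\frac14$ for every $y$, it follows that

$$2\langle\delta_{i+1},D_{i+1}-\theta_iD_i+\alpha_ig_i\rangle=\frac{2q_i}{1-q_i}\langle P\delta_{i+1},\Delta-P\delta_{i+1}\rangle\le\frac1{14}.\tag{3.11}$$

Nonexpansiveness gives $\|v_i\|\le\|\delta_i\|$, that is, $2\langle\delta_i,g_i\rangle\ge\|g_i\|^2$. We therefore have
$$\begin{aligned}2\langle\delta_{i+1},D_{i+1}\rangle&=a_{i+1}-a_i+\|D_{i+1}\|^2,\\ 2\langle\delta_{i+1},D_i\rangle&\le a_i-a_{i-1}+2\|D_i\|^2+\|D_{i+1}\|^2,\\ 2\langle\delta_{i+1},g_i\rangle&\ge\|g_i\|^2+2\langle D_{i+1},g_i\rangle\ge-\|D_{i+1}\|^2.\end{aligned}$$
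Set $\theta_0=0$ and $\Phi_i=a_i-\theta_{i-1}a_{i-1}+2\theta_i\|D_i\|^2$. Substituting into (3.11) and using $\theta_{i-1}\le\theta_i\le\theta_{i+1}$, we get

$$\Phi_{i+1}-\Phi_i\le\frac1{14}-(1-\alpha_i-3\theta_{i+1})\|D_{i+1}\|^2\le\frac1{14},\quad\forall i>i_0.\tag{3.12}$$

For the initial steps, (3.9) gives
$$\|\delta_{i+1}\|\le\tfrac53\max\{\|\delta_i\|,\|\delta_{i-1}\|\}+\tfrac18.$$
By induction, $\|\delta_{i+1}\|\le(2^i-1)/8$. Hence, for $1\le i\le i_0+1$,
$$\Phi_i\le\Big(1+\frac83\Big)\frac{4^{i_0}}{64}\le\frac{4^{i_0}}{14}.$$

Together with (3.12), this shows that
$$a_i\le\tfrac13a_{i-1}+\tfrac1{14}(n+4^{i_0}),\quad1\le i\le n+1.$$
Thus $a_{n+1}\le\frac3{28}(n+4^{i_0})$. Finally, the normalized difference of the outputs is the orthogonal sum $\Delta+(I-P)\delta_{n+1}$, whose squared norm is at most $1+a_{n+1}$. $\square$

**Theorem 3.9.** Let $d\ge4$ and $n\ge2$.

(i) For each $i_0\ge0$, there is a matrix $A$ with orthonormal rows such that every choice allowed by Condition 3.7 satisfies
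$$\operatorname{exc}_1(u_n)\ge\frac{\sqrt d-\frac32}{\sqrt{2(n+4^{i_0}+4)}}.$$

(ii) There are a contraction $V$ and parameters, depending only on $d$ and $n$ and satisfying Condition 3.7 with $i_0=0$, such that every $A$ with orthonormal rows satisfies
$$\operatorname{exc}_1(u_n)\le3\sqrt{\frac d{n-1}}.$$

*Proof.* (i) Apply Theorem 3.4 with the value of $L$ in Lemma 3.8. By (2.1),
$$\frac4{\eta^2}\le16L^2-8=8+\frac{12}7(n+4^{i_0})\le2(n+4^{i_0}+4).$$

(ii) Take $x_0=x_1=0$, $\theta_i=0$ and $\lambda_i=\tau=\frac12$. Let $\alpha_i=\frac12$ for $i\le n$, and $\alpha_i=1/i$ afterwards. Let $V=\kappa(2J_\mu-I)$, with $N=\|\cdot\|_1$ and $\mu=(8d(n-1))^{-1/2}$. By homogeneity, it suffices to bound $\|u_n(b)\|_1$ when $b=Ax^*$ and $\|x^*\|_1=1$.

First set $\kappa=1$. Then $w_i=J_\mu x_i$ and $w_1=0$. By (3.9), $\{w_i\}_{i\le n}$ is the sequence of Lemma 2.3 for
$$\Psi(w)=\tfrac1{16}\|Aw-b\|^2+\tfrac\mu2\|w\|_1^2.$$
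Since $\Psi(x^*)=\mu/2$, a minimizer $\hat w$ satisfies $\|\hat w\|\le\|\hat w\|_1\le1$. Thus $2\Psi(w_n)\le\mu+\frac1{n-1}$.

The points $x_{n+1}$ and $w_n$ have the same projection onto the solution set. By Cauchy–Schwarz,
$$\|u_n(b)\|_1\le\|w_n\|_1+\sqrt d\,\|Aw_n-b\|\le\sqrt{\Big(\frac1\mu+8d\Big)\Big(\mu+\frac1{n-1}\Big)}=1+\sqrt{\frac{8d}{n-1}}.$$

Finally, $u_n(Ax^*)$ is a continuous function of $(\kappa,A^TA,x^*)$. These variables range over a compact set: $[0,1]$, the orthogonal projections, and the unit $\ell_1$ sphere. Since $\sqrt8<3$, the stated bound holds uniformly once $\kappa<1$ is close enough to $1$. $\square$

**Remark 3.10.** (i) The final projection is only a way of accounting for infeasibility. Since $\|u_n(b)\|_1\le\|x_{n+1}\|_1+\sqrt d\,\|Ax_{n+1}-b\|$, the lower bound also holds for this merit function of the unprojected iterate.

(ii) The order $\sqrt{d/n}$ is a limitation of the method. For FISTA, whose inertial parameter tends to $1$, the factor $\frac1{n-1}$ in the last proof becomes $4/n^2$ [5, Theorem 4.4]. With $\mu$ adjusted accordingly, the same calculation gives excess at most $\sqrt{32d}/n$. For fixed $i_0$, no choice of viscosity maps under Condition 3.7 achieves this order.

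## 4. Application to data classification

In the extreme learning machine of [17], $A$ is the hidden-layer output matrix and $d$ is the number of hidden nodes. Put
$$\varepsilon_-=\tfrac12(\sqrt d-\tfrac32)\eta,\qquad\varepsilon_+=\tfrac12\sqrt d\,\eta.$$

**Corollary 4.1.** Let $d\ge4$ and $\kappa\in[0,1)$. There is a matrix $A$ such that, for every $\kappa$-contraction $V$, some $b\ne0$ has the following property. For every $\rho>0$, the LASSO objective (1.4) at $u_V(\{x:Ax=b\})$ is at least $1+\varepsilon_-$ times its minimum.

*Proof.* Take $A$ and $b=Ax^*$ from Lemma 3.1 and Theorem 3.4. The objective equals $\rho$ at $x^*$, and it is at least $(1+\varepsilon_-)\rho$ at the selected point. $\square$

Now let $(h_j,t_j)\in\mathbb R^d\times\{\pm1\}$ be a finite training set for which
$$S=\{x:t_j\langle h_j,x\rangle\ge1\text{ for all }j\}$$
is nonempty. Then $S$ is the solution set of (1.1) for $f(x,y)=\langle\nabla g(x),y-x\rangle$, where $g$ is the squared hinge loss. The $\ell_1$-normalized margin of $x\neq0$ is
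$$\gamma(x)=\frac{\min_jt_j\langle h_j,x\rangle}{\|x\|_1}.$$
Its maximum is $\gamma^*=1/\min_{x\in S}\|x\|_1$.

**Corollary 4.2.** Let $d\ge4$ and $\kappa\in[0,1)$. The contraction (3.1), with $N=\|\cdot\|_1$ and $R=\sqrt d$, satisfies $\gamma(u_V(S))\ge\gamma^*/(1+\varepsilon_+)$ on every such training set. For every $\kappa$-contraction, there is a training set on which $\gamma(u_V(S))\le\gamma^*/(1+\varepsilon_-)$.

*Proof.* The first statement follows from Theorem 3.2, because $\gamma(x)\ge1/\|x\|_1$ on $S$. For the second we use one sample $(h,1)$, so that $\gamma^*=\|h\|_\infty$. Let $\bar u$ be the fixed point of $V$.

If $\bar u\ne0$, choose $h$ with $\langle h,\bar u\rangle=1$ and $\|h\|_\infty$ large. The selected point is $\bar u$, and $\gamma(\bar u)/\gamma^*$ is as small as we wish.

If $\bar u=0$, take $x^*$ and the selected point $u\neq0$ from Theorem 3.4. The vector $a=u-V(u)$ is orthogonal to $\ker A$, and $\langle a,u\rangle\ge(1-\kappa)\|u\|^2>0$. Put $h=a/\langle a,u\rangle$. Then $\langle h,u\rangle=\langle h,x^*\rangle=1$. By (2.2), $u$ is also the point selected from $\{x:\langle h,x\rangle\ge1\}$. Hence $\gamma(u)\le1/(1+\varepsilon_-)$, while $\gamma^*\ge\gamma(x^*)=1$. $\square$

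**Example 4.3.** The experiments in [17] use $d=160$, $V(x)=0.9999x$ and up to $250$ iterations. The final parameters for (1.2) are $\theta_i=0.3$ and $\alpha_i=1/(10i+1)$, so we may take $i_0=0$.

For any $C\in[0,1)$, the map $V(x)=Cx$ selects $A^\dagger b$. Consider the single equation
$$x_1+\frac{x_2+\dots+x_d}{1+\sqrt d}=1.$$
Its least $\ell_1$ norm is $1$, whereas $\|A^\dagger b\|_1=(1+\sqrt d)/2$. Table 1 compares this with our bounds.

**Table 1.** Worst-case ratio of the computed $\ell_1$ norm to the least one, for $d=160$.

| Method | Ratio | Source |
|---|---|---|
| Limit with $V(x)=0.9999x$ | at least $6.82$ | Example 4.3 |
| Limit with (3.1), $\kappa=0.9999$ | at most $1.045$ | Theorem 3.2 |
| Limit with any $0.9999$-contraction | at least $1.039$ | Theorem 3.4 |
| Output (3.10) after $250$ steps, $i_0=0$, any nonexpansive maps | at least $1.49$ | Theorem 3.9 |

These are worst-case values computed from the formulas. They are not measurements on the diabetes data of [17].

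## 5. Conclusions

The best contraction with constant $\kappa$ approximates minimum $\ell_1$-norm selection with worst-case ratio
$$1+\Big(\frac{\sqrt d}2+O(1)\Big)\sqrt{\frac{1-\kappa}{1+\kappa}},$$
where the $O(1)$ term is uniform in $\kappa$. A scaled reflected proximal map attains this ratio, and no equally stable solver has a better leading constant. Under Condition 3.7 with $i_0$ fixed, the inertial viscosity extragradient method needs order $d/\varepsilon^2$ steps to reach a small excess $\varepsilon$.

The lower bounds for (1.2) concern regularization supplied by the viscosity map alone. They do not apply when the $\ell_1$ term is placed in the bifunction, or when $V$ depends on the right-hand side. The iteration bound also leaves open the case of parameters that adapt to the iterates.

## References

1. P. V. Al'brecht, Orders of moduli of continuity of operators of almost best approximation, *Mat. Sb.*, **185** (1994), 3–28.
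2. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.
3. H. Attouch, R. J.-B. Wets, Quantitative stability of variational systems: III. ε-approximate solutions, *Math. Program.*, **61** (1993), 197–214.
4. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
5. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2** (2009), 183–202.
6. R. I. Boţ, E. Chenchene, Extra-gradient method with flexible anchoring: Strong convergence and fast residual decay, arXiv:2410.14369, 2024.
7. Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905, 2026.
8. A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk, Optimal stable nonlinear approximation, *Found. Comput. Math.*, **22** (2022), 607–648.
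9. R. Goebel, Self-dual smoothing of convex and saddle functions, *J. Convex Anal.*, **15** (2008), 179–190.
10. D. V. Hieu, Halpern subgradient extragradient method extended to equilibrium problems, *RACSAM*, **111** (2017), 823–840.
11. S. Kumabe, Y. Yoshida, Lipschitz continuous algorithms for graph problems, *Proc. IEEE Symp. Found. Comput. Sci.*, 2023.
12. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
13. K. Muangchoo, A new strongly convergent algorithm to solve pseudomonotone equilibrium problems in a real Hilbert space, *J. Math. Comput. Sci.*, **24** (2022), 308–322.
14. Y. Nesterov, *Introductory lectures on convex optimization*, Kluwer, 2004.
15. Y. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.*, **103** (2005), 127–152.
16. Y. Shehu, C. Izuchukwu, J. C. Yao, X. Qin, Strongly convergent inertial extragradient type methods for equilibrium problems, *Appl. Anal.*, 2021, 1–29.
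17. S. Suantai, W. Yajai, P. Peeyada, W. Cholamjiak, P. Chachvarat, A modified inertial viscosity extragradient type method for equilibrium problems application to classification of diabetes mellitus: Machine learning methods, *AIMS Math.*, 2023.
18. R. Tibshirani, Regression shrinkage and selection via the lasso, *J. Roy. Stat. Soc. B*, **58** (1996), 267–288.
19. D. Q. Tran, M. L. Dung, V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization*, **57** (2008), 749–776.
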